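# A Tube Formula for Benson's Function and a Characterization of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's function measures how far an outcome of a multiple objective program is from being efficient. For a compact outcome set $Y\subset\mathbb R^k$, this paper studies the volume of the part of $Y-\mathbb R^k_+$ on which the function is less than $s$. This volume is shown to be a polynomial in $s>0$ for every positive weighting of the criteria if and only if $Y-\mathbb R^k_+$ is convex. The polynomials which occur in the convex case are also determined.

**Key words:** Efficient set, Benson's function, Steiner formula, convexity, multiple objective programming.

## 1. Introduction and Preliminaries

An outcome of a multiple objective program is efficient when no other outcome is as good in every criterion and better in one. A standard test of efficiency maximizes the total improvement that can be made without any loss. The optimal value of this test is Benson's function $g$ [1].

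Dauer and Fosnaugh [2] use $g$ as a penalty for optimization over the efficient set. They work with it on all points that are weakly dominated by a feasible point, and in their Remark 2.1 they interpret it as a distance to the efficient set. The Euclidean distance to a compact convex set obeys Steiner's formula: the volume of the points within distance $s$ is a polynomial in $s$ [3]. The question considered here is for which programs Benson's distance obeys such a formula. For compact outcome sets, the answer is that it does so in all units of measurement exactly when the weakly dominated points form a convex set.

Heveling, Hug and Last [4] study the corresponding Euclidean question. They prove that a polynomial parallel volume forces a compact set to be convex in the plane, but not in any higher dimension, and they recover convexity by assuming a local Steiner formula. Hug, Last and Weil [5] characterize convexity of random compact sets by averaging over all rotations of a one- or two-dimensional gauge body. The characterization below concerns sets closed under free disposal. It holds in every dimension and uses only total volumes and rescalings of the coordinates.

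The direct half of the answer is close to known results. It can be derived from Minkowski's theorem on mixed volumes. For Newton polyhedra it is familiar from the theory of mixed multiplicities of monomial ideals; see [6, 7] and [8, Theorem 6.1]. The principal contribution here is the converse.

Section 2 gives a short proof of the tube formula in the convex case, with explicit coefficients. Section 3 treats sets with convex coordinate sections and relates a set to its sections. The characterization is proved in Section 4. Section 5 determines which polynomials occur.

Let $Y\subset\mathbb R^k$ be compact and let $D=Y-\mathbb R^k_+$. Write $e=(1,\dots,1)^T$ and $\Delta=\{z\geq0:e^Tz=1\}$. The inequality $\omega>0$ means that all components are positive.

**DEFINITION 1.1.** For $\omega>0$ and $y\in D$, *Benson's function* is

$$g_\omega(y)=\max\{\omega^T(w-y):w\in Y,\ w\geq y\}.$$

For $s,\lambda>0$, put

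$$V_\omega(s)=\operatorname{vol}\{y\in D:g_\omega(y)<s\},\qquad W_\omega(\lambda)=\int_De^{-\lambda g_\omega(y)}\,dy.$$

If $Y=CX$, then $g_e(Cx)$ is the function $g(x)$ of [2]. Changing $\omega$ amounts to changing the units of the criteria. All volumes are taken in outcome space.

After a translation, it may be assumed that $Y\subset[0,r]^k$. Every $y\in D$ then satisfies

$$y\leq re,\qquad g_\omega(y)\geq\sum_i\omega_i\max(-y_i,0).\tag{1.1}$$

Hence $V_\omega(s)\leq\prod_i(r+s/\omega_i)$. The integrand of $W_\omega$ has an integrable majorant which is independent of $Y$ and locally uniform in $\omega$. In particular, $W_\omega(\lambda)$ is continuous in $\omega$.

The induction in Section 4 requires $Y$ to be a *random set*, meaning a Borel random element of the space of compact subsets of $[0,r]^k$. The empty set is allowed, with $V_\omega=W_\omega=0$. Expectation is denoted by $\mathbb E$. The maxima, volumes and numbers of components used below are Borel functions of the data, and the routine verifications are omitted.

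Two elementary facts will be used repeatedly. First, by Lagrange interpolation, finite pointwise limits and finite integrals of polynomials of bounded degree are polynomials. Second,

$$W_\omega(\lambda)=\lambda\int_0^\infty e^{-\lambda s}V_\omega(s)\,ds.$$

Since $V_\omega$ is monotone, uniqueness of the Laplace transform shows that $\mathbb EV_\omega$ is a polynomial in $s$ if and only if $\mathbb EW_\omega$ is a polynomial in $1/\lambda$. The degree is then at most $k$.

## 2. Benson's Function in the Convex Case

In this section $D$ is nonempty and convex, and $\omega>0$ is fixed. The set $D$ is partitioned according to the constraints which bind in Benson's test. The handling of ties and binding sets follows the theory of LP-type problems [9].

Write $u\succ w$ if the first nonzero entry of $(\omega^T(u-w),u_1-w_1,\dots,u_k-w_k)$ is positive. For $S\subseteq\{1,\dots,k\}$ and $c\in\mathbb R^S$, let $b_S(c)$ be the $\succ$-greatest element of $\{w\in D:w_S\geq c\}$, whenever this set is nonempty. It exists by compactness of $Y$, and it is an efficient point of $Y$. Write $b$ for $b_{\{1,\dots,k\}}$, so that $g_\omega(y)=\omega^T(b(y)-y)$. Finally, let

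$$\Omega_S=\{c\in\mathbb R^S:b_S(c)\text{ exists and }b_S(c)_S=c\}.$$

This bounded set consists of the aspiration levels at which all constraints in $S$ bind. By convention, $\Omega_\emptyset$ is a point of volume 1.

**PROPOSITION 2.1.** *Let $w=b_S(c)$ and $A=\{i\in S:w_i=c_i\}$. Then $b_A(c_A)=w$.*

*Proof.* Suppose that $u\in D$, $u_A\geq c_A$ and $u\succ w$. For small $\theta>0$, the point $w+\theta(u-w)$ lies in $D$, satisfies all the constraints in $S$, and is $\succ w$. This contradicts the definition of $w$. □

**PROPOSITION 2.2.** *For every bounded Borel function $\psi$ on $Y$ and every $s>0$,*

$$\int_{\{g_\omega<s\}}\psi(b(y))\,dy=\sum_S\frac{s^{|T|}}{|T|!\prod_{i\in T}\omega_i}\int_{\Omega_S}\psi(b_S(c))\,dc,\tag{2.1}$$

*where $S$ runs over the proper subsets of $\{1,\dots,k\}$ and $T$ is its complement. In particular, $V_\omega$ is a polynomial in $s$, and $\int_D\psi(b(y))e^{-\lambda g_\omega(y)}dy$ is a polynomial in $1/\lambda$.*

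*Proof.* Classify $y\in D$ by the set $S=\{i:b(y)_i=y_i\}$. If $S$ contains every index, then $y$ is efficient. The efficient points form a null set, since a line parallel to $e$ contains at most one of them.

Let $S$ be a proper subset. If $y$ has class $S$, then Proposition 2.1 gives $b(y)=b_S(y_S)$. Therefore

$$y_S\in\Omega_S\quad\text{and}\quad z:=b_S(y_S)_T-y_T>0.$$

Conversely, these two conditions imply $b_S(y_S)\geq y$. Then $b(y)=b_S(y_S)$, and $y$ has class $S$. On this class $g_\omega(y)=\omega_T^Tz$. Integration first over $z$ and then over $y_S$ gives (2.1). The last assertion follows in the same way. □

*Remark 2.1.* The same partition integrates the penalized objective of [2]. For $\alpha\in\mathbb R^k$ and $\omega=e$,

$$\int_De^{\alpha^Ty-\lambda g_e(y)}\,dy=\sum_S\ \prod_{i\in T}\frac1{\lambda+\alpha_i}\int_{\Omega_S}e^{\alpha^Tb_S(c)}\,dc$$

when $\lambda>\max_i(-\alpha_i)$. Otherwise the class $S=\emptyset$ makes the integral diverge. The exactness condition $\lambda>\|\alpha\|_\infty$ of [2, Theorem 4.3] lies in the range of convergence.

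## 3. Auxiliary Results

From now on $k\geq2$, and $D$ is not assumed to be convex. Two auxiliary results are developed. The first decides when a single weight gives a polynomial, provided that the coordinate sections of $D$ are convex. The second will be used to show that this proviso is met.

**DEFINITION 3.1.** A subset of $\mathbb R^k$ is *sectionally convex* if its intersection with every hyperplane $\{y_i=c\}$ is convex.

**LEMMA 3.1.** *Let $K$ be compact and sectionally convex.*

*(a) If the projection of $K$ on some coordinate axis is an interval, then $K$ is connected.*

*(b) If $K$ is connected, then its intersections with $\{y_i\geq c\}$, $\{y_i\leq c\}$ and $\{y_i=c\}$ are sectionally convex, and are connected or empty.*

*Proof.* Suppose that $K$ is split into two disjoint nonempty compact sets. Each section lies in one of them. Their projections therefore split the projection of $K$, which proves (a). For (b), apply (a) to the $i$th axis. □

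On each hyperplane $\{e^Ty=t\}$, let $\operatorname{vol}'$ be Lebesgue measure in the first $k-1$ coordinates. Integrating it over $t$ gives $\operatorname{vol}$. The alternating sum in the next proof is a continuous version of the one which computes the Hilbert series of a monomial ideal [10].

**LEMMA 3.2.** *Let $K\subset\{e^Ty=t\}$ be compact, connected and sectionally convex. Then $p(s)=\operatorname{vol}'(K-s\Delta)$ is a polynomial of degree at most $k-1$ for $s>0$.*

*Proof.* Let $\chi(A)=1$ if $A\neq\emptyset$, and let $\chi(\emptyset)=0$. If $A$ is connected or empty, then

$$\chi(A)-\chi(A\cap\{w_i\geq z_i\})=\chi(A\cap\{w_i\leq z_i\})-\chi(A\cap\{w_i=z_i\}).\tag{3.1}$$

Indeed, both sides equal 1 when $\emptyset\neq A\subset\{w_i<z_i\}$, and both vanish otherwise.

Let $s>k\varepsilon>0$. The set $K-s\Delta$ is the part of $K-\mathbb R^k_+$ at level $t-s$. Raising $j$ coordinates of a point by $\varepsilon$ raises its level by $j\varepsilon$. Consequently,

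$$\sum_{j=0}^k(-1)^j\binom kjp(s-j\varepsilon)=\int_{e^Ty=t-s}\ \sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\chi\bigl(K^y\cap\{w_S\geq z_S\}\bigr)\,dy,$$

where $K^y=K\cap\{w\geq y\}$ and $z=y+\varepsilon e$.

By Lemma 3.1(b), identity (3.1) can be applied to each coordinate in turn. It changes the integrand to

$$\sum_S(-1)^{|S|}\chi\bigl(K^y\cap\{w\leq z\}\cap\{w_S=z_S\}\bigr).$$

Every term is zero, because $e^Tz<t$. Thus all $k$th differences of $p$ vanish, and $p$ agrees on the positive rationals with a polynomial of degree at most $k-1$. Since $p$ is nondecreasing, they agree for all $s>0$. □

Write $y=(y',y_k)$ and $\omega=(\omega',\omega_k)$. The sections of $D$ in the last coordinate are

$$D_c=\{y':(y',c)\in D\}=Y_c-\mathbb R^{k-1}_+,\qquad Y_c=\{w':w\in Y,\ w_k\geq c\}.$$

For $c\leq\bar c:=\max_{w\in Y}w_k$, define

$$h_c(\omega')=\max_{w'\in Y_c}\omega'^Tw',\qquad m_\omega(c)=h_c(\omega')+\omega_kc.$$

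Thus $m_\omega(c)$ is the maximum of $\omega^Ty$ over the section $y_k=c$ of $D$. The number $h_c(\omega')$ is nonincreasing in $c$ and is constant for $c\leq0$.

**PROPOSITION 3.1.** *Let $Y$ be a random set such that $D$ is almost surely sectionally convex, and fix $\omega>0$. Then $\mathbb EV_\omega$ is a polynomial if and only if $m_\omega$ is almost surely quasi-concave.*

*Proof.* Rescale the coordinates, and change $r$ accordingly, so that $\omega=e$. Write $m=m_e$. For a nonempty realization of $Y$, let

$$K_t=\{y\in D:e^Ty=t\},$$

and let $n(t)$ be the number of connected components of $K_t$.

*The components.* The set $K_t$ is compact and sectionally convex. Each of its sections lies in a single component. Hence the components are sectionally convex, and their projections on any coordinate axis are disjoint compact intervals.

The projection of $K_t$ on the last axis is $\{c:m(c)\geq t\}$. If $m$ is quasi-concave, then Lemma 3.1(a) gives $n(t)\leq1$. If it is not, there are $c_1<c_2<c_3$ with $m(c_2)<\min\{m(c_1),m(c_3)\}$. Then $c_2>0$, so $m(c_2)\geq0$, and $n(t)\geq2$ on an interval of positive $t$. Therefore

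$$m\text{ is quasi-concave}\iff n(t)\leq1\text{ for almost all }t>0.\tag{3.2}$$

Let $c$ be the left endpoint of the projection of a component on the last axis. By Lemma 3.1(a), there are points $\tilde c\uparrow c$ with $m(\tilde c)<t$. Since $m(\tilde c)\geq m(c)-(c-\tilde c)$, it follows that $m(c)=t$. Also, $m$ is strictly increasing on $(-\infty,0]$. Hence

$$n(t)\leq1+\#\{c\in[0,\bar c]:m(c)=t\}.$$

By Banach's indicatrix inequality, the integral of the last count is at most the total variation of $m$ on $[0,\bar c]$. That variation is at most $kr$. Since $K_t$ is empty for $t>kr$,

$$\int_0^\infty n(t)\,dt\leq2kr.\tag{3.3}$$

*A formula for the volume.* A point $y\in K_{t-s}$ satisfies $g_e(y)\geq s$ if and only if $y\in K_t-s\Delta$. For $t\leq0$ this holds for every $y\in K_{t-s}$, because $Y\subset\mathbb R^k_+$. In particular, $K_{-\sigma}=K_0-\sigma\Delta$ for $\sigma>0$. Integration over the levels gives

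$$V_e(s)=\int_0^s\operatorname{vol}'(K_0-\sigma\Delta)\,d\sigma+\int_0^\infty\operatorname{vol}'(K_t)\,dt-\int_0^\infty\operatorname{vol}'(K_t-s\Delta)\,dt.\tag{3.4}$$

The set $K_0$ is star-shaped about the origin. By Lemma 3.2, the first term is a polynomial.

*The overlap of the components.* Let $n(t)$ be finite, and let $K_t^l$ denote the components of $K_t$. Define

$$O_t(s)=\sum_l\operatorname{vol}'(K_t^l-s\Delta)-\operatorname{vol}'(K_t-s\Delta).$$

Suppose that $y$ belongs to $K_t^l-s\Delta$ and also to the corresponding set for another component. Then both components meet the cube $y+[0,s]^k$. Their projections on each axis are disjoint, so every interval $[y_i,y_i+s]$ contains an endpoint of the $i$th projection of $K_t^l$. For fixed $l$, such points $y$ have measure at most $(2s)^{k-1}$. Thus

$$0\leq O_t(s)\leq n(t)(2s)^{k-1}.\tag{3.5}$$

The components are at positive distances from one another, so $O_t(s)=0$ for small $s$. If $n(t)\leq1$, then $O_t$ vanishes identically. If $n(t)\geq2$, then $O_t(s)>0$ for all large $s$, since two translates of $-s\Delta$ eventually overlap in positive measure.

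*Conclusion.* Put

$$O(s)=\mathbb E\int_0^\infty O_t(s)\,dt.$$

By (3.3) and (3.5), $0\leq O(s)\leq2kr(2s)^{k-1}$. Lemma 3.2 applied to the components, together with (3.4), shows that $\mathbb EV_e-O$ is a polynomial. If $m$ is almost surely quasi-concave, then $O=0$, and so $\mathbb EV_e$ is a polynomial.

Conversely, let $\mathbb EV_e$ be a polynomial. Then $O$ is a polynomial, and its bound on $(0,\infty)$ forces $O(s)=\gamma s^{k-1}$ for a constant $\gamma$. Dominated convergence gives $O(s)/s^{k-1}\to0$ as $s\downarrow0$. Hence $\gamma=0$. Almost surely, for almost all $t>0$, it follows that $O_t(s)=0$ for every positive integer $s$. Thus $n(t)\leq1$, and (3.2) completes the proof. □

The sections of $D$ appear when the weight of one criterion tends to zero. Fix $\omega'>0$. Let $g^c$ and $W^c$ denote the functions of Definition 1.1 for the set $Y_c$ and the weight $\omega'$. For $y'\in D_0$, put

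$$\eta(y')=\max\{w_k:w\in Y,\ w'\geq y',\ \omega'^T(w'-y')=g^0(y')\}.$$

**PROPOSITION 3.2.** *For fixed $\lambda>0$, as $\varepsilon\downarrow0$,*

$$W_{(\omega',\varepsilon)}(\lambda)-\frac{W^0(\lambda)}{\lambda\varepsilon}\ \longrightarrow\ \int_0^rW^c(\lambda)\,dc-\int_{D_0}\eta(y')e^{-\lambda g^0(y')}\,dy'.\tag{3.6}$$

*The left side is bounded uniformly in $\varepsilon$ and in $Y\subset[0,r]^k$.*

*Proof.* Let $\omega=(\omega',\varepsilon)$. For $c\leq0$, one has $D_c=D_0$ and $g_\omega(y',c)=g_\omega(y',0)+\varepsilon|c|$. Hence

$$W_\omega(\lambda)=\frac1{\lambda\varepsilon}\int_{D_0}e^{-\lambda g_\omega(y',0)}\,dy'+\int_0^r\int_{D_c}e^{-\lambda g_\omega(y',c)}\,dy'\,dc.$$

For $0\leq c\leq r$,

$$g^c(y')\leq g_\omega(y',c)\leq g^c(y')+\varepsilon r.$$

Moreover, $(g_\omega(y',0)-g^0(y'))/\varepsilon\to\eta(y')$. This is the usual derivative of a maximum over a compact set. Both assertions now follow from (1.1) and dominated convergence. □

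## 4. Main Results

The characterization is proved first for random sets. The expansion (3.6) gives information only about an average over the sections, so this stronger form is the one which can be proved by induction.

**THEOREM 4.1.** *Let $k\geq1$, and let $Y$ be a random compact subset of $[0,r]^k$. The following are equivalent.*

*(i) The set $D=Y-\mathbb R^k_+$ is almost surely convex.*

*(ii) For every $\omega>0$, the function $\mathbb EV_\omega(s)$ is a polynomial in $s>0$.*

*(iii) The conclusion of (ii) holds for a dense set of $\omega>0$.*

*Proof.* Proposition 2.2 shows that (i) implies (ii). Statements (ii) and (iii) are equivalent because $\mathbb EW_\omega(\lambda)$ is continuous in $\omega$. It remains to prove that (ii) implies (i). This is trivial for $k=1$. Let $k\geq2$, assume the theorem for $k-1$, and suppose that (ii) holds.

*The projection $D_0$ is convex.* By Proposition 3.2,

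$$\varepsilon\,\mathbb EW_{(\omega',\varepsilon)}(\lambda)\longrightarrow\lambda^{-1}\mathbb EW^0(\lambda).$$

The limit is therefore a polynomial in $1/\lambda$. It tends to zero as $\lambda\to\infty$, so $\mathbb EW^0$ is also a polynomial in $1/\lambda$. This holds for every $\omega'>0$. By induction, $D_0$ is almost surely convex.

*All coordinate sections are convex.* Take expectations in (3.6). The left side is a polynomial in $1/\lambda$ of degree at most $k$. Hence so is

$$\mathbb E\int_0^rW^c(\lambda)\,dc-\mathbb E\int_{D_0}\eta(y')e^{-\lambda g^0(y')}\,dy'.\tag{4.1}$$

For fixed $Y$ and $y'$, the number $g^0(y')$, regarded as a function of $\omega'$, is the support function of a compact set. It is differentiable for almost all $\omega'$, and at such $\omega'$ the maximizer is unique [11, Section 25]. By Fubini's theorem, for almost all $\omega'$ the maximizer is almost surely unique for almost all $y'$. When it is unique,

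$$\eta(y')=\psi(b(y')),\qquad\psi(w')=\max\{w_k:(w',w_k)\in Y\},$$

where $b$ is the map of Section 2 for the convex set $D_0$. Proposition 2.2 now shows that the second term of (4.1) is a polynomial in $1/\lambda$. The first term is therefore a polynomial in $1/\lambda$ for almost all $\omega'$.

Apply the induction hypothesis to the random set $Y_c$, where $c$ is uniform on $[0,r]$ and independent of $Y$. Almost surely, $D_c$ is convex for almost all $c\in[0,r]$. Since $D$ is closed and its sections are nested,

$$D_c=\bigcap_{\tilde c<c}D_{\tilde c}.$$

Also $D_c=D_0$ for $c\leq0$, and $D_c$ is empty for $c>r$. Hence every $D_c$ is convex. The same argument applies to each coordinate, so $D$ is almost surely sectionally convex.

*The set $D$ is convex.* By Proposition 3.1, almost surely $m_\omega$ is quasi-concave for every rational $\omega>0$. By continuity it is then quasi-concave for every $\omega>0$. Fix such a nonempty realization, a vector $\omega'>0$, and numbers $c_1<c_3\leq\bar c$. Let $c_2=(1-\theta)c_1+\theta c_3$ with $0<\theta<1$. It will be shown that

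$$h_{c_2}(\omega')\geq(1-\theta)h_{c_1}(\omega')+\theta h_{c_3}(\omega').\tag{4.2}$$

If $h_{c_1}(\omega')=h_{c_3}(\omega')$, this follows from monotonicity. Otherwise choose

$$\omega_k=\frac{h_{c_1}(\omega')-h_{c_3}(\omega')}{c_3-c_1}>0.$$

Then $m_\omega(c_1)=m_\omega(c_3)$. Quasi-concavity gives $m_\omega(c_2)\geq m_\omega(c_1)$, which is (4.2).

The set $D_{c_2}$ is closed and convex, and equals $Y_{c_2}-\mathbb R^{k-1}_+$. It is therefore the intersection of the half-spaces $\{\omega'^Ty'\leq h_{c_2}(\omega')\}$ over $\omega'>0$. By (4.2),

$$(1-\theta)D_{c_1}+\theta D_{c_3}\subset D_{c_2}.$$

Since each section is convex as well, $D$ is convex. □

**COROLLARY 4.1.** *Let $Y\subset\mathbb R^k$ be compact. The volume $V_\omega(s)$ is a polynomial in $s>0$ for every $\omega>0$ if and only if $Y-\mathbb R^k_+$ is convex.*

*Proof.* Translate $Y$ into a cube $[0,r]^k$ and apply Theorem 4.1 to a constant random set. □

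The following examples show that it is not enough to use one weight, or to use only small or only large $s$.

**EXAMPLE 4.1.** Let $\alpha>\beta>0$, and let $Y\subset\mathbb R^2$ be the polygonal line through $(0,\alpha+\beta)$, $(1,\beta)$ and $(2,0)$. The set $D$ is not convex. Like every such set in the plane, it is sectionally convex. The successive slopes of $m_\omega$ are

$$\omega_2,\qquad\omega_2-\omega_1/\beta,\qquad\omega_2-\omega_1/\alpha.$$

By Proposition 3.1, $V_\omega$ is a polynomial exactly when $\omega_1/\omega_2\notin(\beta,\alpha)$. Appending a zero criterion of weight $\omega_3$ replaces $V_\omega(s)$ by $\omega_3^{-1}\int_0^sV_\omega(\sigma)\,d\sigma$. Hence for no $k\geq2$ can a fixed finite set of weights certify convexity.

**EXAMPLE 4.2.** Let $Y=\{(1,0),(0,1)\}$. Then

$$V_\omega(s)=\frac{2s^2-\max\{s-\min(\omega_1,\omega_2),0\}^2}{2\omega_1\omega_2}.$$

For every $\omega$, this is one polynomial for small $s$ and another for large $s$.

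## 5. The Coefficients

Let $D$ be nonempty and convex, and let $\omega=e$. Proposition 2.2 becomes

$$V_e(s)=\sum_{j=0}^{k-1}v_j\frac{s^{k-j}}{(k-j)!},\qquad v_j=\sum_{|S|=j}\operatorname{vol}(\Omega_S),\qquad v_0=1.\tag{5.1}$$

The coefficients are related to the problems $(P_i)$ of [2], which minimize one criterion over the efficient set. Let $\rho$ be the largest range of a criterion over the efficient points of $Y$.

**PROPOSITION 5.1.** *For $0\leq j\leq k-2$, one has $v_{j+1}\leq(k-j)\rho\,v_j$.*

*Proof.* Let $|S|=j+1$ and $c\in\Omega_S$. Choose $l\in S$ so that $w=b_{S\setminus l}(c_{S\setminus l})$ is least in the order $\succ$. Then $b_A(c_A)\succeq w$ for every proper subset $A$ of $S$. It will be shown that $c_{S\setminus l}\in\Omega_{S\setminus l}$.

If $w_l\geq c_l$, then $w=b_S(c)$, and all the constraints bind. Otherwise let $A=\{i\in S\setminus l:w_i=c_i\}$. Proposition 2.1 gives $b_A(c_A)=w$. Since $w$ violates constraint $l$, it follows that $w\succ b_{A\cup l}(c_{A\cup l})$. Hence $A\cup l$ is not a proper subset of $S$, and so $A=S\setminus l$.

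The number $c_l$ is a coordinate of the efficient point $b_S(c)$. It therefore lies in a fixed interval of length $\rho$. Consequently,

$$\operatorname{vol}(\Omega_S)\leq\rho\sum_{l\in S}\operatorname{vol}(\Omega_{S\setminus l}).$$

Summation over $S$ completes the proof. □

**THEOREM 5.1.** *A vector $(v_1,\dots,v_{k-1})$ occurs in (5.1) if and only if, for some $0\leq d\leq k-1$, its first $d$ entries are positive and the others are zero. Every such vector is obtained from linear criteria on a cube.*

*Proof.* Necessity follows from Proposition 5.1. For $d=0$, take $Y$ to be a point. Appending zero criteria does not change the coefficients, so it remains to treat $k=d+1\geq2$.

Let $X=[0,1]^d$ and $M>\delta_1>\dots>\delta_d>0$. Use the criteria

$$y_i=Mx_i\quad(1\leq i\leq d),\qquad y_{d+1}=-\sum_i\delta_ix_i.$$

Then $e^Ty=\sum_i(M-\delta_i)x_i$. If $S$ is nonempty and does not contain $d+1$, the optimum is $x=e$ whenever the constraints are feasible. In that case $\Omega_S$ is a single point and has volume zero.

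Let $S=I\cup\{d+1\}$. Apart from a null set, the constraints can all bind only when $\xi_i=c_i/M\in(0,1)$ for $i\in I$. The problem defining $b_S(c)$ is then a continuous knapsack problem. Its budget, after the lower bounds have been met, is

$$B=-c_{d+1}-\sum_{i\in I}\delta_i\xi_i.$$

The ratios $(M-\delta_i)/\delta_i$ are positive and strictly increasing. The unique optimum therefore spends $B$ on $x_d,x_{d-1},\dots$ in this order. All the constraints bind exactly when

$$0\leq B\leq\sum_{l>\max I}\delta_l,$$

where $\max\emptyset=0$. Hence $\operatorname{vol}(\Omega_S)=M^{|I|}\sum_{l>\max I}\delta_l$. Summation over $I$ yields

$$\sum_{j=1}^dv_jt^{j-1}=\sum_{l=1}^d\delta_l(1+Mt)^{l-1}.\tag{5.2}$$

Now prescribe positive numbers $v_1,\dots,v_d$ and solve (5.2) for the $\delta_l$. This gives

$$\delta_l=\sum_{j=l}^d(-1)^{j-l}\binom{j-1}{l-1}v_jM^{1-j}=M^{1-l}\bigl(v_l+O(1/M)\bigr).$$

For large $M$ these numbers satisfy $M>\delta_1>\dots>\delta_d>0$, as required. □

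*Remark 5.1.* When $-D$ is the Newton polyhedron of a monomial ideal, the numbers $j!\,v_j$ are the mixed multiplicities of the maximal ideal and that ideal. In this setting the absence of internal zeros is known [12]. The sequence is log-convex for ideals of finite colength, by results of Teissier and of Rees and Sharp, and it is log-concave for ideals generated in one degree; see [13, Remark 7 and Corollary 22]. Theorem 5.1 shows that for general convex outcome sets the pattern of signs is the only restriction.

## References

1. Benson, H. P. (1984), Optimization over the Efficient Set, *Journal of Mathematical Analysis and Applications* **98**, 562–580.
2. Dauer, J. P. and Fosnaugh, T. A. (1995), Optimization over the Efficient Set, *Journal of Global Optimization* **7**, 261–277.
3. Schneider, R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, Second Ed., Cambridge University Press, Cambridge.
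4. Heveling, M., Hug, D., and Last, G. (2004), Does Polynomial Parallel Volume Imply Convexity?, *Mathematische Annalen* **328**, 469–479.
5. Hug, D., Last, G., and Weil, W. (2006), Polynomial Parallel Volume, Convexity and Contact Distributions of Random Sets, *Probability Theory and Related Fields* **135**, 169–200.
6. Kaveh, K. and Khovanskii, A. G. (2013), Convex Bodies and Multiplicities of Ideals, arXiv:1302.2676.
7. Cid-Ruiz, Y. and Montaño, J. (2020), Convex Bodies and Graded Families of Monomial Ideals, arXiv:2010.07918.
8. Das, S., Montaño, J., and Sivakumar, A. (2026), The Multiplicity Sequence of Monomial Ideals, arXiv:2608.12731.
9. Matoušek, J., Sharir, M., and Welzl, E. (1996), A Subexponential Bound for Linear Programming, *Algorithmica* **16**, 498–516.
10. Miller, E. and Sturmfels, B. (2005), *Combinatorial Commutative Algebra*, Springer, New York.
11. Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press, Princeton, New Jersey.
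12. Trung, N. V. (2001), Positivity of Mixed Multiplicities, *Mathematische Annalen* **319**, 33–63.
13. Huh, J. (2012), Milnor Numbers of Projective Hypersurfaces and the Chromatic Polynomial of Graphs, *Journal of the American Mathematical Society* **25**, 907–927.
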